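# Monotone Choice over Sequences: A Sharp Bound on Refutability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhardwaj and Chatterjee characterize threshold based stopping rules by two axioms, Monotonicity and Informational Dominance. We ask how rarely Monotonicity can fail for a rule that is far from all threshold rules. Draw the entries of a sequence independently and uniformly from a finite set, and call the sequence a *witness* if some chain of transformations favorable to the chosen alternative changes the choice. Suppose a rule reads at most $K$ entries, chooses at least three alternatives with probability at least $\varepsilon$ each, and differs from every threshold rule with probability at least $\varepsilon$. We show that witnesses then have probability at least $c/K$, where $c>0$ depends only on $\varepsilon$ and the number of alternatives. A rule built from Mann–Whitney comparisons shows that the order $1/K$ is optimal for small $\varepsilon$. With three or more alternatives, Informational Dominance is logically redundant in the characterization, although assuming it removes the dependence on $K$.

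**Keywords:** decision rules, sequences, testability, quantitative Arrow theorem

**JEL Classification Numbers:** D01, D71, C14

## 1 Introduction

Bhardwaj and Chatterjee (2026), henceforth BC, study a decision maker (DM) who faces an infinite sequence of alternatives and must eventually stop and choose. Their Reduction Lemma says that a DM who stops on every sequence has a finite *horizon* $K$, beyond which no entry matters. They conclude that axioms on such behavior can be tested. Their first application is to threshold rules, under which the DM selects the first alternative to have appeared a prescribed number of times. These rules are characterized by Monotonicity and Informational Dominance. Monotonicity says that a choice survives when the chosen alternative is moved forward or another entry is deleted.

Finiteness does not say how hard a violation is to find. With $m$ alternatives there are $m^K$ relevant segments, and violations might be confined to a tiny fraction of them. This would matter little if a DM who rarely violates Monotonicity behaved almost like a threshold rule. We determine how rare the violations must be for that inference to be valid. Throughout, sequences are uniformly random, and Monotonicity is checked along finite chains of transformations.

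Our main result is a lower bound. Consider rules that give at least three alternatives a non-negligible chance and stay a fixed distance from all threshold rules. For every such rule, a random sequence exposes a violation of Monotonicity with probability at least of order $1/K$. Our second result is an example that attains this order. The example almost always selects the alternative whose first several appearances are earliest *on average*, which no threshold rule can imitate.

There are two implications. First, the proof shows that with three or more alternatives Monotonicity alone characterizes threshold rules among stopping rules. Second, the redundant axiom still matters for testing. If the analyst knows that Informational Dominance holds, a number of random sequences independent of $K$ suffices to expose a rule that is far from threshold behavior. Without that knowledge, the worst-case number for the rules above is of order $K$.

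The main tool is a result we call the Pivot Lemma. An almost monotone rule induces pairwise comparisons that rarely cycle. The lemma shows that if cycles have probability $o(1/K)$, then the contests of one alternative against two different rivals are settled at nearly the same time.

Section 2 gives the setup and states the lower bound, and Section 3 proves it. Section 4 presents the example and the two implications. Section 5 discusses related work and concludes. The Appendix contains the remaining proofs.

## 2 Setup and the Lower Bound

Let $X$ be a set of $m$ alternatives. A *choice rule* is a map $d:X^{\mathbb N}\to X$ such that $d(S)$ is an entry of $S$. It has *horizon* $K$ if it depends only on the first $K$ entries. By the Reduction Lemma (BC, Theorem 1), every *stopping rule*, meaning a rule whose value on each sequence is fixed by some finite initial segment, has a horizon.

**Definition 1.** A choice rule is a *threshold rule* if there are positive integers $(k_x)_{x\in X}$ such that it selects the first alternative $x$ to appear $k_x$ times.

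These are the threshold based stopping rules of BC, with $k_x=\lceil v/w(x)\rceil$ in their notation. A *favorable transformation* for $x$ either swaps an occurrence of $x$ with the preceding entry or deletes an entry other than $x$.

MONOTONICITY: If $d(S)=x$ and $S'$ results from $S$ by a favorable transformation for $x$, then $d(S')=x$.

**Definition 2.** A sequence $S$ is a *witness* against $d$ if finitely many favorable transformations for $d(S)$ lead to a sequence $S'$ with $d(S')\ne d(S)$.

Thus Monotonicity holds exactly when there is no witness. Let the entries of $S$ be independent and uniform on $X$, and put

$$\delta(d)=\mathbb P(S\text{ is a witness}),\qquad \operatorname{dist}(d)=\inf_{d'\text{ threshold}}\mathbb P\big(d(S)\ne d'(S)\big).$$

**Theorem 1.** *For every $m\ge3$ and $\varepsilon>0$ there is $c>0$ with the following property. Let $d$ be a choice rule with horizon $K$ that chooses at least three alternatives with probability at least $\varepsilon$ each. If $\operatorname{dist}(d)\ge\varepsilon$, then*

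$$\delta(d)\ge \frac cK .$$

The rule need not treat the alternatives symmetrically. We show in Section 4 that the order $1/K$ cannot be improved and that the condition on three alternatives cannot be dropped.

## 3 Pairwise Comparisons and Pivots

Fix a choice rule $d$ with horizon $K$ and write $\delta=\delta(d)$. A rule with horizon one is a threshold rule, so assume $K\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $m$ and on any indicated parameter.

We let each alternative arrive at the times of its own independent Poisson process of rate one. Listing the arrivals in order gives a uniformly random sequence. The arrival times of $x,y,z$ are denoted by $A=(a_1<a_2<\cdots)$, $B$ and $C$. The number of arrivals of $x$ by time $t$ is $N(t)$.

### 3.1 A pairwise toolkit

**Lemma 1.** *For each pair of distinct alternatives $x,y$ one can declare that exactly one beats the other, in such a way that:*

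1. *The result depends only on the word $W$ formed by the first $K$ entries that belong to $\{x,y\}$, and $x$ beats $y$ if $W=x^K$.*
2. *The indicator $f(A,B)$ that $x$ beats $y$ is nonincreasing in each $a_i$ and nondecreasing in each $b_j$.*
3. *With probability at least $1-\delta$, $d(S)$ beats every other alternative.*

*Proof.* Say that $x$ *secures* $W$ if $d$ chooses $x$ on every $W'\in\{x,y\}^K$ whose prefixes each contain at least as many $x$'s as the corresponding prefix of $W$. The two alternatives cannot both secure $W$. Designate one member of each pair, and declare it the winner exactly when it secures $W$. This gives (1) and (2).

Suppose that $S$ is not a witness, that $d(S)=x$, and that every alternative appears infinitely often. Delete the entries outside $\{x,y\}$ from a long initial segment. Then move the occurrences of $x$ forward, beginning with the first. In this way we can reach a sequence beginning with any $W'$ as above. Hence $x$ secures $W$ and beats $y$. $\square$

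Given $A$ and $B$, call $b_j$ the *pivot* if $x$ wins when given one extra arrival just before $b_j$, but loses when the extra arrival comes just after $b_j$. There is at most one pivot, and it has $j\le K$. Denote it by $T$, with $T=0$ if there is none. For almost every $s>0$,

$$f(A\cup\{s\},B)-f(A,B)=\mathbf 1\{s<T\}. \tag{1}$$

Define the *tie measure* $\sigma_B$, and its average $\sigma$ over $B$, by

$$\int G(A,B,t)\,d\sigma_B=\mathbb E\big[\mathbf 1\{T>0\}\,G(A\cup\{T\},B,T)\,\big|\,B\big].$$

We write $\sigma_B(dt)$ for its marginal on the time $t$, and set $\mu_B(dt)=\sqrt t\,\sigma_B(dt)$. The Poisson insertion (Mecke) formula, (1) and the Cauchy–Schwarz inequality give

$$t\,\sigma_B([t,\infty))\le\int_0^t\mathbb P(T>s\mid B)\,ds=\operatorname{Cov}(f,N(t)\mid B)\le\tfrac12\sqrt t .$$

Consequently,

$$\mu_B([\tau/e,e\tau])\le e/2\qquad\text{for every }\tau>0. \tag{2}$$

We compare times using $\Delta(s,t)=\min\{1,|\log(s/t)|\}$, with $\Delta(0,t)=1$. The next lemma says that if the pivots lie near $\tau$, then the contest is nearly decided by $N(\tau)$.

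**Lemma 2.** *Fix $B$. For all $\tau\ge0$ and $R\ge2$, with expectations taken over $A$,*

$$\mathbb E\operatorname{Var}\big(f\mid N(\tau)\big)\le\frac8R+\sqrt R\int\sqrt{\Delta(\tau,t)}\;\mu_B(dt).$$

A *time change* is a continuous piecewise linear map $\varphi$ of $[0,\infty)$ with $\varphi(0)=0$, $\varphi'\ge1$, and $\varphi'=1$ eventually. Its *cost* is $\int(\varphi'-1)^2$. Since the DM sees only the order of arrivals, $f(\varphi A,\varphi B)=f(A,B)$.

The process $\varphi^{-1}A$ is Poisson with intensity $\varphi'$. The likelihood ratios between its law and that of $A$ have second moments $\exp\int(\varphi'-1)^2$ and $\exp\int(\varphi'-1)^2/\varphi'$. If the cost is at most $R$, Cauchy–Schwarz therefore gives, for every event $E$,

$$e^{-R}\,\mathbb P(A\in E)^2\le\mathbb P(\varphi^{-1}A\in E)\le\big(e^R\,\mathbb P(A\in E)\big)^{1/2}. \tag{3}$$

Replacing $E$ by $\varphi^{-1}E$ gives the same bounds for $\varphi A$.

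**Lemma 3.** *For every $\varepsilon>0$ there are $R,\eta>0$, depending only on $\varepsilon$, such that:*

1. *If $\mathcal V,\mathcal V'$ are sets of values of $(b_1,\dots,b_K)$, each of probability at least $\varepsilon$, then some $B\in\mathcal V$, some $B'\in\mathcal V'$ and some time change $\varphi$ of cost at most $R$ satisfy $b'_j\le\varphi(b_j)$ for all $j\le K$.*
2. *If $E$ is either of the events "$x$ beats $y$" and "$y$ beats $x$", and $\mathbb P(E)\ge\varepsilon$, then $\mathbb P(E\mid B)\ge\eta$ with probability at least $1-\varepsilon$.*

Lemmas 2 and 3 are proved in the Appendix.

### 3.2 The Pivot Lemma

Fix distinct $x,y,z$. Let $\sigma'_B$ and $\mu'_B$ be the measures defined above with $z$ in place of $x$. Let $\omega(B)$ be the conditional probability that $y$ beats every alternative outside $\{x,y,z\}$, so that $\omega=1$ when $m=3$. If this happens and $x,y,z$ form a cycle, then no alternative beats all the others. By Lemma 1,

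$$\mathbb E\big[\omega(B)\mathbf 1\{x,y,z\text{ form a cycle}\}\big]\le\delta. \tag{4}$$

**Lemma 4 (Pivot Lemma).** *For every $R\ge1$,*

$$\mathbb E\Big[\omega(B)^2\,\mathbf 1\{b_1\ge 1/R,\ b_K\le RK\}\iint\Delta(s,t)^2\,\mu'_B(ds)\,\mu_B(dt)\Big]\lesssim_R\sqrt{K\delta}.$$

*Proof.* We may replace $\delta$ by any upper bound in $(0,1]$, so assume $\delta>0$. Score $x$ and $y$ by their performance against $z$:

$$u(A)=\mathbb P(z\text{ beats }x\mid A),\qquad v(B)=\mathbb P(z\text{ beats }y\mid B).$$

We show that tied alternatives have nearly equal scores, and then express the spread of the pivots through the difference in scores. There are five steps.

*Step 1: Integration by parts.* Only the first $K$ arrivals of each alternative matter. Those of $x$ and $y$ have density $e^{-a_K-b_K}$ on pairs of increasing vectors. A *test function* is a smooth function of these vectors that is polynomially bounded along with all its derivatives. The functions $u,v,\omega$ are test functions, because each is a polynomial in the arrival times and their negative exponentials.

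Let $\chi$ be smooth on $[0,\infty)$ with bounded derivatives and $\chi(0)=0$. Define

$$D^A_\chi=\sum_{i\le K}\chi(a_i)\frac{\partial}{\partial a_i},\qquad h_\chi(A)=\chi(a_K)-\sum_{i\le K}\chi'(a_i).$$

The adjoint of $D^A_\chi$ under the density above is $D^{A*}_\chi G=h_\chi(A)G-D^A_\chi G$. Define $D^B_\chi$ and $D^{B*}_\chi$ in the same way. Then

$$\mathbb E[f\,D^{A*}_\chi G\mid B]=-\int\chi(t)G\,d\sigma_B,\qquad \mathbb E[f\,D^{B*}_\chi G]=\int\chi(t)G\,d\sigma. \tag{5}$$

To see this, apply the divergence theorem on the polyhedral cells where $f=1$. There is no flux through the faces $a_1=0$ or $a_i=a_{i+1}$, or through their analogues for $B$. What remains are the faces $a_i=b_j$ across which $f$ jumps. By Lemma 1(2), $f=1$ on the side $a_i<b_j$. On such a face, the density of the other coordinates is exactly that obtained by inserting $b_j$ into a Poisson process, which gives $\sigma$. By approximation, (5) also holds for bounded Lipschitz $G$.

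We have $D_\chi D_\xi-D_\xi D_\chi=D_{\chi\xi'-\xi\chi'}$. Taking adjoints and applying (5) to each term gives

$$\int(\chi\xi'-\xi\chi')(t)\,G\,d\sigma=\int\big(\xi(t)D^*_\chi G-\chi(t)D^*_\xi G\big)\,d\sigma \tag{6}$$

for every test function $G$. This holds both when the operators act on $A$ and when they act on $B$.

*Step 2: Three deformations of time.* Put

$$r(t)=\frac{1+t}{K+t},\qquad\theta=r^{1/12},\qquad\rho=\sqrt K\,\big(\theta^7-\theta(0)^7\big),\qquad\psi=(\psi_0,\psi_1,\psi_2)=\rho\cdot(1,\theta,\theta^2).$$

Write $D=(D_0,D_1,D_2)$ and $h=(h_0,h_1,h_2)$ for the objects of Step 1 attached to $\psi$. Since $1/K\le r<1$ and $0<r'\le1/K$, we have

$$0\le\rho'\le1,\qquad\int_0^\infty\rho'^2\le\int_0^1r^{-5/6}dr=6,\qquad0\le\psi_i\le\rho,\qquad0\le\psi_i'\le2\rho'.$$

The last bound uses $\rho\theta'\le\rho'/7$.

The variable $-h_i(A)$ is the martingale $\int_0^t\psi_i'(s)\,(dN(s)-ds)$ stopped at $a_K$. Its terminal value is centered and has cumulants $\int(\psi_i')^k\lesssim_k1$ for $k\ge2$. By optional stopping and Jensen's inequality, every moment of $h(A)$ is bounded uniformly in $K$.

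We record two consequences. First, (5) gives

$$D^B_i\,\mathbb E[f\mid B]=\int\psi_i(t)\,\sigma_B(dt)=-\mathbb E[f\,h_i(A)\mid B]. \tag{7}$$

This applies to every pair of alternatives, and $\omega$ is a product of conditional winning probabilities. Hence $|D^Au|,|D^Bv|,|D^B\omega|\lesssim1$.

Second, let $H=(1+|h(A)|)(1+|h(B)|)$. By (5), $\int G(A)\rho\,d\sigma=\mathbb E[fG(A)h_0(B)]$ and $\int G(B)\rho\,d\sigma=-\mathbb E[fG(B)h_0(A)]$. Taking $G=1+|h|^6$ gives

$$\int H^3\rho\,d\sigma\lesssim1. \tag{8}$$

*Step 3: Tied alternatives have nearly equal scores.* Given $A$ and $B$, the probability that $z$ beats $x$ and loses to $y$ is at least $u-v$. The reverse pattern has probability at least $v-u$. So (4) implies

$$\mathbb E[\omega f(u-v)_+]+\mathbb E[\omega(1-f)(v-u)_+]\le\delta.$$

Let $d\nu=\omega\rho\,d\sigma$, $\kappa=\delta^{1/8}$ and $\Phi(s)=\min(s_+,\kappa)^2$. Write $Y=\omega f(u-v)_+\in[0,1]$. Apply the first formula of (5) with $\chi=\rho$ and $G=\omega\Phi(u-v)$. Since $|\Phi'(s)|\le2s_+$ and $\Phi(s)\le\kappa s_+$, Hölder's inequality gives

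$$\int\Phi(u-v)\,d\nu\lesssim\mathbb EY+\kappa\,\mathbb E\big[Y|h_0(A)|\big]\lesssim\delta+\kappa\delta^{7/8}=2\delta.$$

The same argument with $1-f$, which only changes the sign in (5), bounds $\int\Phi(v-u)\,d\nu$. Hence $\int\min(|u-v|,\kappa)^2d\nu\lesssim\delta$, and so $\nu(|u-v|>\kappa)\lesssim\delta^{3/4}$. Using (8), Cauchy–Schwarz on the first term below and Hölder on the second, we obtain

$$\int|u-v|H\,d\nu\le\int\min(|u-v|,\kappa)H\,d\nu+\int_{|u-v|>\kappa}H\,d\nu\lesssim\sqrt\delta. \tag{9}$$

*Step 4: An identity.* Let $V=(V_0,V_1,V_2)$ be test functions and let $\epsilon_{ijk}$ be the alternating symbol. Summing (6) over the three pairs of components of $\psi$ gives

$$\int\det(V,\psi,\psi')\,d\sigma=\sum_{i,j,k}\epsilon_{ijk}\int(D_i^*V_k)\,\psi_j\,d\sigma, \tag{10}$$

where $\psi$ and $\psi'$ are evaluated at the tie time $t$.

First take $V=\omega^2D^Bv$ and let the operators in (10) act on $A$. As $V$ does not depend on $A$,

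$$I:=\int\omega^2\det(D^Bv,\psi,\psi')\,d\sigma=\int\omega^2\det\big(h(A),\psi,D^Bv\big)\,d\sigma.$$

Next take $V=\omega^2(v-u)h(A)$ and let the operators act on $B$. Now

$$D_i^{B*}V_k=h_k(A)\big[(v-u)D_i^{B*}(\omega^2)-\omega^2D_i^Bv\big].$$

The last term contributes exactly $I$ to the right side of (10). Rearranging,

$$I=\int(v-u)\det\big(h(A),\ \psi,\ \omega^2\psi'+D^{B*}(\omega^2)\big)\,d\sigma. \tag{11}$$

By Step 2, this determinant is at most a constant times $\omega\rho H$ in absolute value. Therefore $|I|\lesssim\sqrt\delta$ by (9).

*Step 5: Positivity.* By (7), applied to $z$ and $y$, we have $D^Bv=\int\psi(s)\,\sigma'_B(ds)$. Thus

$$I=\mathbb E\Big[\omega^2\iint k(s,t)\,\sigma'_B(ds)\,\sigma_B(dt)\Big],$$

where

$$k(s,t)=\det\big(\psi(s),\psi(t),\psi'(t)\big)=\rho(s)\rho(t)^2\theta'(t)\big(\theta(s)-\theta(t)\big)^2\ge0.$$

Interchanging $x$ and $z$ gives the same bound of order $\sqrt\delta$ with $k(t,s)$ in place of $k(s,t)$.

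For $1/R\le t\le RK$, the definitions give

$$\theta(t)^6\asymp_R\sqrt{t/K},\qquad\theta'(t)\asymp_R\theta(t)/t,\qquad\rho(t)\asymp_R\sqrt t\,\theta(t).$$

If $t\le s$ both lie in this range, then $\theta(s)-\theta(t)\ge\theta(t)\log(\theta(s)/\theta(t))\gtrsim_R\theta(t)\Delta(s,t)$. Therefore

$$k(s,t)\gtrsim_R\sqrt s\,\theta(t)^6\Delta(s,t)^2\asymp_R\sqrt{st/K}\,\Delta(s,t)^2.$$

The last expression thus bounds $k(s,t)+k(t,s)$ from below, up to a constant, for either order of $s$ and $t$. All pivots lie in $[b_1,b_K]$, and the lemma follows. $\square$

### 3.3 Proof of Theorem 1

Suppose the theorem fails for some $m$ and $\varepsilon$. Then there is a sequence of rules satisfying its hypotheses with $K\delta\to0$. We suppress the index of this sequence and pass to subsequences freely. We will show that $\operatorname{dist}(d)\to0$, a contradiction.

Assume that all choice probabilities converge, and let $X_0$ be the set of alternatives with a positive limit. Then $|X_0|\ge3$. By Lemma 1(3), each member of $X_0$ beats each other alternative with probability bounded away from zero. Take distinct $x,y,z\in X_0$. By Lemma 3(2), $\omega(B)$ is bounded away from zero in probability. Likewise, for every pair in $X_0$, the winning probability conditional on either member's arrivals is bounded away from zero and one in probability. By (4), the probability of a cycle on $x,y,z$ tends to zero.

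*Step 1: Given $B$, one arrival of $x$ decides the contest.* The event in Lemma 4 has probability at least $1-2/R$. Hence $\iint\Delta^2\,d\mu'_B\,d\mu_B\to0$ in probability. Lemma 2, applied to $z$ and $y$ with $\tau=0$, shows that the total mass of $\mu'_B$ is bounded away from zero in probability.

Choose $\tau(B)\in\{b_1,\dots,b_K\}$ to minimize $\int\Delta(\tau,t)^2\mu_B(dt)$. By the preceding paragraph, this minimum tends to zero in probability. For $0<\gamma<1$, (2) gives

$$\int\sqrt{\Delta(\tau,t)}\,\mu_B(dt)\le\frac e2\sqrt\gamma+\gamma^{-3/2}\int\Delta(\tau,t)^2\mu_B(dt).$$

So the left side also tends to zero in probability at $\tau=\tau(B)$. By Lemma 2, $f$ is asymptotically determined by $B$ and $N(\tau(B))$. Its conditional mean is nondecreasing in this count. Rounding the mean, we obtain an index $n(B)$ such that

$$\mathbb P\big(f\ne\mathbf 1\{a_{n(B)}\le\tau(B)\}\big)\to0. \tag{12}$$

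We may take $1\le n(B)<\infty$, because $\mathbb E[f\mid B]$ is bounded away from zero and one in probability.

*Step 2: The deciding arrival is asymptotically fixed.* We use the following observation about deterministic sequences $n,n',\tau,\tau'$.

> $(*)$ If $\mathbb P(a_{n'}\le\tau')$ and $\mathbb P(a_n>\tau)$ are bounded away from zero, and $\mathbb P(a_{n'}\le\tau',\,a_n>\tau)\to0$, then $\limsup n/n'\le1$.

Indeed, suppose $n-n'\ge\gamma n$ for a fixed $\gamma>0$. For a large fixed $R$, Chebyshev's inequality gives $\tau\le n+R\sqrt n$ and keeps $\mathbb P(n'-R\sqrt n\le a_{n'}\le\tau')$ away from zero. Independently of $a_{n'}$, the increment $a_n-a_{n'}$ exceeds $n-n'+2R\sqrt n$ with probability at least

$$\inf_{k\ge1}\mathbb P\big(a_k>k+2R\gamma^{-1/2}\sqrt k\big).$$

This infimum is positive by the central limit theorem. Together the two events force $a_{n'}\le\tau'$ and $a_n>\tau$, a contradiction. This proves $(*)$.

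Let $n_{xy}$ be an integer median of $n(B)$. We claim that $n(B)/n_{xy}\to1$ in probability. Otherwise there are $\gamma>0$ and sets $\mathcal V,\mathcal V'$, with probabilities bounded away from zero, such that $n(B)\ge(1+\gamma)n(B')$ for all $B\in\mathcal V$ and $B'\in\mathcal V'$. After trimming these sets, the conditional error in (12) tends to zero uniformly on them, and $\mathbb E[f\mid B]$ is uniformly bounded away from zero and one on them.

Take $B,B',\varphi$ from Lemma 3(1). Then

$$f(A,B')\le f(A,\varphi B)=f(\varphi^{-1}A,B).$$

By (3), the hypotheses of $(*)$ hold with $n'=n(B')$, $\tau'=\tau(B')$, $n=n(B)$ and $\tau=\varphi(\tau(B))$. This contradiction proves the claim.

Next, $y$ beats $z$ with probability bounded away from zero, while cycles have vanishing probability. We can therefore select $(B,C)$ so that $\mathbb P(x\text{ beats }y,\ z\text{ beats }x\mid B,C)\to0$. We can also require, for both contests of $x$, that the conditional winning probability stays away from zero and one, that the conditional error in (12) tends to zero, and that the deciding index is asymptotic to its median. Then $(*)$ gives $\limsup n_{xz}/n_{xy}\le1$. By symmetry, the ratio tends to one. Hence one sequence $n_x$ serves against every rival in $X_0$.

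*Step 3: Passing to a limit.* Given $B$, the difference $a_{n(B)}-a_{n_x}$ has variance $|n(B)-n_x|=o_P(n_x)$. The density of $a_{n_x}$ is $O(n_x^{-1/2})$. So (12) remains true with $a_{n(B)}$ replaced by $a_{n_x}+n(B)-n_x$.

Thus $f$ is asymptotically a function of $(a_{n_x},B)$. By symmetry, it is also asymptotically a function of $(A,b_{n_y})$. Since $A$ and $B$ are independent, composing the two conditional expectations gives

$$\mathbb E\,\big|f-\mathbb E[f\mid a_{n_x},b_{n_y}]\big|\to0.$$

This conditional mean is nonincreasing in $a_{n_x}$ and nondecreasing in $b_{n_y}$. Indeed, one can raise $a_{n_x}$ by rescaling the earlier arrivals and translating the later ones, which respects their conditional law.

Assume that each $n_x$ is constant or tends to infinity, and that all their ratios converge in $[0,\infty]$. Put $\zeta_x=(a_{n_x}-n_x)/\sqrt{n_x}$. Its law is either fixed or converges in total variation to the standard normal. By Helly's selection theorem, the conditional means converge almost everywhere along a subsequence. The limit $G$ is monotone and takes the values zero and one, and

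$$\mathbb P\big(f\ne G(\zeta_x,\zeta_y)\big)\to0. \tag{13}$$

The function $G$ must depend on both arguments, since the conditional winning probabilities are nondegenerate. By (3) and the invariance of $f$, applying a common time change of bounded cost to $A$ and $B$ changes $G(\zeta_x,\zeta_y)$ with vanishing probability.

*Step 4: Identifying the limit.* Suppose first that $n_y\to\infty$ and $n_x/n_y\to\lambda<1$. For fixed $s>0$, stretch the interval $[(2\lambda+1)n_y/3,(\lambda+2)n_y/3]$ uniformly by a total of $s\sqrt{n_y}$. The cost is bounded. With probability tending to one, this fixes $\zeta_x$ and adds $s$ to $\zeta_y$. Then $G$ does not depend on its second argument, which is impossible. Two cases remain.

(i) *All $n_x$, $x\in X_0$, are constant.* Regard $G$ as a function of $(a_{n_x},b_{n_y})$. On any compact subset of $(0,\infty)$, a time change can coincide with any positive translation or any dilation by a factor above one. So $G$ depends, almost everywhere, only on the sign of $a_{n_x}-b_{n_y}$. Being monotone and nonconstant, it equals $\mathbf 1\{a_{n_x}<b_{n_y}\}$. Set $k_x=n_x$.

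(ii) *All $n_x$ tend to infinity and their ratios tend to one.* Replace them by a common $n$ and repeat Step 3. Stretching $[0,n/2]$ by $s\sqrt n$ adds $s$ to both arguments of $G$. Hence $G=\mathbf 1\{\zeta_x-\zeta_y<c_{xy}\}$ almost everywhere, for finite constants with $c_{yx}=-c_{xy}$. If $c_{xy}+c_{yz}+c_{zx}\ne0$, a nonempty open set of values of $(\zeta_x,\zeta_y,\zeta_z)$ produces a cycle, which is impossible. Therefore $c_{xy}=c_y-c_x$ for some constants $(c_x)$. Set $k_x=\lfloor n+c_x\sqrt n\rfloor$, so that $(a_{k_x}-n)/\sqrt n=\zeta_x+c_x+o_P(1)$.

In both cases, with probability tending to one, $x$ beats $y$ exactly when $a_{k_x}<b_{k_y}$, for all distinct $x,y\in X_0$. Also with probability tending to one, $d(S)$ belongs to $X_0$ and beats every other alternative. Give the alternatives outside $X_0$ thresholds so large that they finish first with vanishing probability. The resulting threshold rules disagree with $d$ with probability tending to zero. $\square$

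## 4 Sharpness and Testability

### 4.1 A rule that attains the bound

**Example 1.** A DM compares two movies by pairing each of the first $n$ recommendations of one with each of the first $n$ recommendations of the other. Formally, let $n$ be the largest odd integer not exceeding $K/(2m)$. Say that $x$ *defeats* $y$ if, for more than half of the pairs $(i,j)\in\{1,\dots,n\}^2$, the $i$th occurrence of $x$ precedes the $j$th occurrence of $y$. An occurrence that never comes counts as later than every actual one. This is the comparison of Mann and Whitney (1947).

The rule $d_K$ chooses $x$ if $x$ appears at least $n$ times among the first $K$ entries and defeats every other alternative. If there is no such $x$, it chooses the first entry.

Once $x$ has appeared $n$ times, all of its comparisons are settled. Thus $d_K$ has horizon $K$. By symmetry, it chooses each alternative with probability $1/m$.

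**Theorem 2.** *For every $m\ge3$ there is $\varepsilon_m>0$ such that, for all sufficiently large $K$,*

$$\operatorname{dist}(d_K)\ge\varepsilon_m\qquad\text{and}\qquad\delta(d_K)\lesssim\frac1K.$$

The proof is in the Appendix. For each fixed $\varepsilon\le\min\{\varepsilon_m,1/m\}$, the smallest value of $\delta$ among the rules of Theorem 1 is therefore of order exactly $1/K$.

### 4.2 The role of Informational Dominance

Following BC, a finite segment is *sufficient* if all sequences beginning with it lead to the same choice. It is *minimal sufficient* if, in addition, no proper initial segment is sufficient.

INFORMATIONAL DOMINANCE: Let $M'$ be a proper initial segment of a minimal sufficient segment that leads to $x$, and let $M''$ be a sufficient segment not containing $x$. Then $x$ is not chosen from any sequence beginning with $M'\cdot M''$.

BC's Theorem 4 says that a stopping choice rule is a threshold rule if and only if it satisfies both axioms. The case $\delta=0$ of the Pivot Lemma removes one of them.

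**Proposition 1.** *If $m\ge3$, a stopping choice rule is a threshold rule if and only if it satisfies Monotonicity.*

*Proof.* Threshold rules are monotone. Conversely, let $d$ be monotone with horizon $K\ge2$, so that $\delta=0$. Call $(i,j)$ *critical* for $(x,y)$ if, in some word, the $i$th $x$ and the $j$th $y$ are adjacent and swapping them changes who beats whom. Critical pairs exist by Lemma 1(1). Each gives $\mu_B(\{b_j\})>0$ for every $B$. Lemma 1(1) also gives $\omega(B)>0$.

Letting $R\to\infty$ in Lemma 4, we find that all critical pairs involve the same occurrence $k_y$ of $y$, whatever the rival. Hence $f$ can jump only across the hyperplane $a_{k_x}=b_{k_y}$, and so $f=\mathbf 1\{a_{k_x}<b_{k_y}\}$. By Lemma 1(3), $d$ agrees almost surely with a threshold rule. Both have finite horizons, so they agree everywhere. $\square$

The next observation is an adaptation of BC's proof of their Theorem 4.

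**Proposition 2.** *If a stopping choice rule satisfies Informational Dominance, then $\operatorname{dist}(d)\le\delta(d)$.*

*Proof.* Let $k_x$ be the least $k\ge1$ for which $x^k$ is sufficient. Suppose $S$ is not a witness and $d(S)=x$. Suppose also that some $y\ne x$ appears $k_y$ times while $x$ has appeared only $j<k_x$ times. Favorable transformations for $x$ lead to a sequence beginning with $x^jy^{k_y}$, from which $x$ must be chosen. If $j=0$, this contradicts the definition of $k_y$. Otherwise it contradicts Informational Dominance. So $d$ agrees with the threshold rule $(k_x)$ on every sequence that is not a witness. $\square$

### 4.3 Some remarks

Consider an analyst who draws independent sequences and checks whether each is a witness. Finding one with a fixed probability takes a number of draws of order $1/\delta(d)$. Under Informational Dominance, $O(1/\varepsilon)$ draws suffice against any rule at distance at least $\varepsilon$ from the threshold rules. Without it, a number of draws proportional to $K$ suffices against the rules of Theorem 1 and is necessary against $d_K$. This conclusion concerns that test of Monotonicity, and does not cover every possible experimental design.

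Three alternatives are needed in both Theorem 1 and Proposition 1. If $m=2$, choosing whichever alternative defeats the other is exactly monotone and has horizon $2n-1$. If $m\ge3$, we can modify Example 1 so that only two designated alternatives are compared and eligible, retaining the default of the first entry. A witness must then contain one of the two fewer than $n$ times among its first $K$ entries, which has exponentially small probability. In both cases, Step 3 of the proof of Theorem 2 keeps the distance from threshold rules bounded away from zero.

## 5 Related Literature and Concluding Remarks

Choice from ordered menus was formalized by Rubinstein and Salant (2006). The framework used here, the threshold rules and both axioms are due to BC, whose results concern exact satisfaction of the axioms. With Poisson arrivals, threshold rules are the counter models of mathematical psychology (Townsend and Ashby, 1983). Proposition 1 resembles the positional dictatorship theorems of Gevers (1979) and Roberts (1980), with occurrences in the place of welfare ranks.

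Theorem 1 belongs with the quantitative Arrow theorems of Kalai (2002), Mossel (2012) and Keller (2012). The idea that distinct pivots create cycles goes back to Barberà (1980) and is central to Mossel's proof. For voting, the resulting bounds do not depend on the number of voters. Theorem 2 shows that the analogous statement for sequences is false, and Theorem 1 gives the correct dependence on the horizon.

Cycles in rank comparisons have a long history in statistics; see Lehmann (1963), Brown and Hettmansperger (2002), Fey and Clarke (2011), and Lumley and Gillen (2016). The closest probabilistic work concerns intransitive dice. Hązła et al. (2020) and Coelho et al. (2023) show that Mann–Whitney comparisons of large dice with i.i.d. continuous faces are transitive with probability tending to one. Example 1 rests on the same phenomenon, together with a rate. Hązła et al. also derive an Arrow theorem for dice from a result of Fox and Sudakov (2008). It measures distance from arbitrary transitive comparisons, to which the Mann–Whitney comparison is already close, and so does not yield Theorem 1. Step 3 of our Pivot Lemma has the same square-root relation between cycles and ranking error. The further ingredient is identity (11), modeled on the Frobenius integrability condition, which uses the fact that the DM observes only the order of arrivals.

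Lemma 2 is a conditional Poisson version of an inequality of Talagrand (1993). Its proof follows the semigroup method of Ledoux (1994).

We have found the optimal dependence on $K$ for uniformly random sequences and a fixed number of alternatives. The constant $c$ comes from a compactness argument, and we have not determined its dependence on $\varepsilon$ and $m$. We also leave open whether the lower bound persists when the analyst may apply only one favorable transformation to each sampled sequence.

## Appendix: Omitted Proofs

### Proof of Lemma 2

Fix an interval $J=(\alpha,\beta]$ of length $\ell$. Condition on the arrivals of $x$ outside $J$ and on their number $n\ge1$ inside $J$. Then $f$ is a symmetric function $F$ of independent uniform points $U_1,\dots,U_n\in J$.

Obtain $U^q$ by resampling each of $U_1,\dots,U_{n-1}$ independently with probability $q$, keeping $U_n$. Let $\mathbb E_n$ denote averaging over $U_n$. Then

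$$\operatorname{Var}F=n\int_0^1\mathbb E\big[(F(U)-\mathbb E_nF(U))\,F(U^q)\big]\,dq. \tag{14}$$

To check this, resample all $n$ coordinates with probability $q$, differentiate the expected product of the two values of $F$ with respect to $q$, and use symmetry.

Let $T$ be the pivot of the configuration without $U_n$. By (1), $F-\mathbb E_nF$ vanishes if $T\notin J$. Otherwise it equals $\mathbf 1\{U_n<T\}-p$, where $p=(T-\alpha)/\ell$.

Condition further on $U_1,\dots,U_{n-1}$ and on the set of resampled indices, say of size $l$. The function $F(U^q)$ is symmetric in the $l+1$ points that remain random. We may therefore replace $\mathbf 1\{U_n<T\}-p$ by its average over those points. By Cauchy–Schwarz, the conditional expectation in (14) is at most $\frac12\sqrt{p(1-p)/(l+1)}$. Since $l$ is binomial with parameters $n-1$ and $q$, we have $\mathbb E(l+1)^{-1}\le1/(nq)$. Integrating over $q$,

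$$\operatorname{Var}F\le\sqrt n\;\mathbb E\big[\mathbf 1\{T\in J\}\sqrt{p(1-p)}\big],$$

where the configuration on the right has $n-1$ points in $J$.

Let $\pi_n$ be the Poisson probabilities with mean $\ell$. For $n\ge\ell/R$ we have $\pi_n\sqrt n\le\pi_{n-1}\sqrt{R\ell}$. The range $1\le n<\ell/R$ is empty unless $\ell>R$, in which case it has probability at most $4/R$ by Chebyshev's inequality. For $n=0$ the variance is zero. Therefore

$$\mathbb E\operatorname{Var}\big(f\mid A\setminus J,\ |A\cap J|\big)\le\frac4R+\sqrt R\int_J\sqrt{\frac{(t-\alpha)(\beta-t)}{\ell}}\;\sigma_B(dt). \tag{15}$$

Apply (15) to $(0,\tau]$, if $\tau>0$, and to $(\tau,\beta]$. In each case the integrand is at most $\sqrt{t\,\Delta(\tau,t)}$. In the second case let $\beta\to\infty$. The function $f$ depends only on $A\cap[0,b_K]$, and the count in $(\tau,\beta]$ becomes independent of this configuration in total variation. So the left side of (15) tends to $\mathbb E\operatorname{Var}(f\mid A\cap[0,\tau])$.

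Let $P_1$ be conditional expectation given $N(\tau)$ and $A\cap(\tau,\infty)$, and let $P_2$ be conditional expectation given $A\cap[0,\tau]$. These orthogonal projections commute, and $P_1P_2=\mathbb E[\,\cdot\mid N(\tau)]$. Hence $\|f-P_1P_2f\|_2^2\le\|f-P_1f\|_2^2+\|f-P_2f\|_2^2$. Adding the two bounds proves the lemma. $\square$

### Proof of Lemma 3

(1) By the strong law of large numbers, there is $L$, depending only on $\varepsilon$, such that $b_j\ge j/L$ for all $j$ with probability at least $1-\varepsilon/2$. Restrict $\mathcal V$ to this event.

The gaps $b_j-b_{j-1}$, with $b_0=0$, are independent standard exponentials. By the Poincaré inequality for this product measure, every function of the gaps that is 1-Lipschitz in the Euclidean norm has variance at most $4$ (Bobkov and Ledoux, 1997). Apply this to the distance from the set of gap vectors of $\mathcal V'$. That distance vanishes with probability at least $\varepsilon$. If it is at least $a$ throughout $\mathcal V$, its variance is at least $\varepsilon^2a^2/2$. Hence there are $B\in\mathcal V$ and $B'\in\mathcal V'$ whose gaps differ in absolute value by amounts $e_j$ with $\sum_je_j^2\le9/\varepsilon^2$.

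Let $\varphi'=1+Le_j$ on $((j-1)/L,j/L)$ for $j\le K$, and $\varphi'=1$ afterwards. The cost is at most $9L/\varepsilon^2$, and $\varphi(b_j)\ge b_j+e_1+\dots+e_j\ge b'_j$.

(2) Take $R$ from part (1) for $\varepsilon/2$, and put $\eta=e^{-R}\varepsilon^2/4$. Write $q(B)=\mathbb P(E\mid B)$. The set $\{q\ge\varepsilon/2\}$ has probability at least $\varepsilon/2$. Suppose that $\{q<\eta\}$ has probability above $\varepsilon$.

If $E$ is "$x$ beats $y$", then $q$ is nondecreasing. Take $\mathcal V=\{q<\eta\}$ and $\mathcal V'=\{q\ge\varepsilon/2\}$. Part (1) and (3) give $\varepsilon^2/4\le q(B')^2\le q(\varphi B)^2\le e^Rq(B)<\varepsilon^2/4$.

If $E$ is "$y$ beats $x$", then $q$ is nonincreasing. Exchanging the two sets gives $\eta>q(B')\ge q(\varphi B)\ge e^{-R}q(B)^2\ge\eta$. Both cases are contradictory. $\square$

### Proof of Theorem 2

Favorable transformations for $x$ preserve both its $n$ appearances among the first $K$ entries and each of its victories. So a witness must either contain some alternative fewer than $n$ times among those entries, or produce a three-cycle in the relation "defeats". The first event has exponentially small probability. Steps 1 and 2 bound the second, and Step 3 bounds the distance.

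*Step 1: A uniform expansion.* The ratios $a_i/a_{n+1}$, $i\le n$, are the order statistics of independent uniform variables, independent of $a_{n+1}$. Write the unordered ratios as $e^{-\xi_i^x}$, with $\xi_i^x$ independent standard exponentials. Let $\alpha_x$ be the average of these ratios, and let $s_x=\log(a_{n+1}/(n+1))$. Then $x$ defeats $y$ exactly when $U_{xy}(s_y-s_x)>1/2$, where

$$U_{xy}(s)=n^{-2}\,\#\{(i,j):\xi_j^y-\xi_i^x<s\}.$$

Define $e_{xy}$ by $U_{xy}(s)=\frac12+\frac s2+\alpha_y-\alpha_x+e_{xy}(s)$. We claim that for $R\ge1$,

$$\mathbb E M_R^2\lesssim R^4/n^2,\qquad\text{where }M_R=\max_{x\ne y}\ \sup_{|s|\le R/\sqrt n}|e_{xy}(s)|. \tag{16}$$

Let $F$ be the standard exponential distribution function. Use the decomposition of Hoeffding (1948), $U_{xy}=L+\Lambda+Q$. Here $L=\mathbb EU_{xy}$ is the Laplace distribution function,

$$\Lambda(s)=\frac1n\sum_i\big[F(\xi_i^x+s)-L(s)\big]+\frac1n\sum_j\big[1-F(\xi_j^y-s)-L(s)\big],$$

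and $Q(s)$ is an average of $n^2$ orthogonal terms. We bound the three parts on $|s|\le2R/\sqrt n$.

- We have $L(s)=\frac12+\frac s2+O(s^2)$, which contributes $O(R^2/n)$.
- We have $\Lambda(0)=\alpha_y-\alpha_x$. Since $F$ is Lipschitz, $\Lambda'(s)$ is a sum of two averages of bounded, independent, centered variables, so $\|\Lambda'(s)\|_2\lesssim n^{-1/2}$. Integrating gives $\|\sup_s|\Lambda(s)-\Lambda(0)|\|_2\lesssim R/n$.
- Orthogonality gives $\mathbb EQ(0)^2\le n^{-2}$ and $\mathbb E(Q(s)-Q(0))^2\le|s|/n^2$. Summing over the $O(R\sqrt n)$ multiples of $1/n$ in the range, the maximum of $|Q|$ on this grid has $L^2$ norm $O(R/n)$.

These bounds control $e_{xy}$ on the grid. Since $U_{xy}$ is nondecreasing, passing to points between grid points adds at most $1/(2n)$. This proves (16).

*Step 2: Cycles.* Put $Y_x=s_x/2+\alpha_x$. The margin of $x$ over $y$ is

$$U_{xy}(s_y-s_x)-\tfrac12=Y_y-Y_x+e_{xy}(s_y-s_x). \tag{17}$$

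By Stirling's formula, the density of $s_x$ at $s$ is at most a constant times $\sqrt n\exp(-(n+1)(e^s-1-s))$. Since $e^s-1-s\gtrsim\min(s^2,|s|)$, the pair $(s,s')=(s_y-s_x,\,s_z-s_y)$ has density at most a constant times $n\exp(-\gamma\sqrt n(|s|+|s'|))$, for an absolute $\gamma>0$. This pair is independent of the $\xi$'s.

Suppose that $R-1\le\sqrt n(|s|+|s'|)<R$ for an integer $R$, and that $x,y,z$ form a cycle. The three margins around the cycle have the same sign, and by (17) their sum is at most $3M_R$ in absolute value. Hence $|Y_y-Y_x|\le4M_R$ and $|Y_z-Y_y|\le4M_R$. Given the $\xi$'s, this confines $(s,s')$ to a square of side $16M_R$. Therefore

$$\mathbb P(x,y,z\text{ form a cycle})\lesssim\sum_{R\ge1}n\,e^{-\gamma R}\,\mathbb EM_R^2\lesssim\frac1n.$$

Summing over triples gives $\delta(d_K)\lesssim1/K$.

*Step 3: Distance from threshold rules.* Let $g_i=a_i-a_{i-1}$ be the gaps of $x$, with $a_0=0$, and put

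$$Z_x=n^{-3/2}\sum_{i\le n}(n+1-i)(g_i-1).$$

The $Z_x$ are independent and asymptotically normal with variance $1/3$. The average of the first $n$ arrival times is $a_{n+1}\alpha_x=(n+1)/2+\sqrt nZ_x$. Taking logarithms and using $\alpha_x=\frac12+O_P(n^{-1/2})$ gives

$$Y_x=\tfrac12+Z_x/\sqrt n+O_P(1/n).$$

By (16) and (17), $d_K$ selects the alternative with the smallest $Z_x$ with probability tending to one.

Fix $x$ and consider two operations on its gaps. The first reverses the order of $g_1,\dots,g_{\lfloor n/2\rfloor}$. The second reverses the order of $g_{\lfloor n/2\rfloor+1},\dots,g_n$. Both preserve the law of the arrivals. The first fixes $a_k$ for $k\ge\lfloor n/2\rfloor$, and the second fixes $a_k$ for $k\le\lfloor n/2\rfloor$. So for any threshold rule $d'$, one of the two operations never changes its choice.

Let $Z'_x$ be the value of $Z_x$ after either operation. By the central limit theorem, $(Z_x,Z'_x)$ converges to a centered normal pair with variances $1/3$ and with

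$$\operatorname{Var}(Z_x-Z'_x)\to\int_0^{1/2}\big(\tfrac12-2t\big)^2dt=\tfrac1{24}.$$

This limit is nondegenerate and independent of the other $Z_y$. Hence $\mathbb P(Z_x<\min_{y\ne x}Z_y<Z'_x)$ has a positive limit, which we call $3\varepsilon_m$. For large $K$, each operation therefore changes the choice of $d_K$ with probability at least $2\varepsilon_m$.

Use the operation that preserves $d'$. Whenever it changes $d_K$, the two rules disagree either before or after the operation. Thus $2\,\mathbb P(d_K\ne d')\ge2\varepsilon_m$ for every threshold rule $d'$. $\square$

## References

Barberà, S. (1980). Pivotal voters: A new proof of Arrow's theorem. *Economics Letters* 6.

Bhardwaj, B. and S. Chatterjee (2026). Decisions over sequences: Computability and choice. arXiv:2203.00070, version of June 2026.

Bobkov, S. and M. Ledoux (1997). Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields* 107.

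Brown, B. M. and T. P. Hettmansperger (2002). Kruskal–Wallis, multiple comparisons and Efron dice. *Australian & New Zealand Journal of Statistics* 44.

Coelho, L. G., T. Franco, L. V. Lima, J. P. C. de Paula, J. V. A. Pimenta, G. L. F. Silva and D. Ungaretti (2023). A central limit theorem for intransitive dice. arXiv:2310.17083.

Fey, M. and K. A. Clarke (2011). Consistency of choice in nonparametric multiple comparisons. Working paper, University of Rochester.

Fox, J. and B. Sudakov (2008). Unavoidable patterns. *Journal of Combinatorial Theory, Series A* 115.

Gevers, L. (1979). On interpersonal comparability and social welfare orderings. *Econometrica* 47.

Hązła, J., E. Mossel, N. Ross and G. Zheng (2020). The probability of intransitivity in dice and close elections. *Probability Theory and Related Fields* 178.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* 19.

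Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics* 29.

Keller, N. (2012). A tight quantitative version of Arrow's impossibility theorem. *Journal of the European Mathematical Society* 14.

Ledoux, M. (1994). Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques* 118.

Lehmann, E. L. (1963). Robust estimation in analysis of variance. *Annals of Mathematical Statistics* 34.

Lumley, T. and D. L. Gillen (2016). Characterising transitive two-sample tests. *Statistics & Probability Letters* 109.

Mann, H. B. and D. R. Whitney (1947). On a test of whether one of two random variables is stochastically larger than the other. *Annals of Mathematical Statistics* 18.

Mossel, E. (2012). A quantitative Arrow theorem. *Probability Theory and Related Fields* 154.

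Roberts, K. W. S. (1980). Possibility theorems with interpersonally comparable welfare levels. *Review of Economic Studies* 47.

Rubinstein, A. and Y. Salant (2006). A model of choice from lists. *Theoretical Economics* 1.

Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis* 3.

Townsend, J. T. and F. G. Ashby (1983). *Stochastic Modeling of Elementary Psychological Processes*. Cambridge University Press.
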